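# Characterizing Online Learning Rates under History-Dependent Distributional Constraints via Renewable Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which restrictions on an adversary make every VC class learnable online, and at what rate? For an adversary confined to a fixed family of distributions, Blanchard, Shetty and Rakhlin showed that all VC classes are learnable exactly when thresholds are, and exactly when the family is generalized smooth. We make this equivalence quantitative and extend it to families that change arbitrarily with the adversary's public moves. To every such constraint and horizon $T$ we attach a number $K_T$, the least cost of maintaining a base measure that may be enlarged during play. Thresholds force $\Omega(K_T)$ mistakes, while every class of VC dimension $d$ can be learned with $O(dK_T)$ mistakes. The constants are absolute and the factor $d$ is optimal. For fixed $d$, a multiscale version of $K_T$ determines the agnostic regret up to logarithmic factors. We also characterize asymptotic consistency, and show that thresholds no longer suffice as test classes when the constraint may depend on the random samples.

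## 1 Introduction

How well one can predict depends both on the hypothesis class and on the process that supplies the data. With independent data, finite VC dimension is enough [VC71]. With arbitrary data one needs finite Littlestone dimension, and even thresholds cannot be learned [Lit88, BPS09]. Distributional constraints [RST11] describe the ground in between. The best-known constraint is smoothness, a bound on densities with respect to a base measure, under which VC classes are again learnable [HRS24, BDGR22].

For a fixed family $\mathcal U$ of permitted distributions, Blanchard and Kpotufe [BK25] characterized the classes that are learnable against adaptive adversaries. Blanchard, Shetty and Rakhlin [BSR26, Theorem 3] then proved that three properties of $\mathcal U$ are equivalent:

- thresholds can be learned consistently;
- all VC classes have sublinear minimax regret;
- $\mathcal U$ is *generalized smooth*: for some probability measure $\mu_0$ and some function $\rho$ tending to $0$ at $0$, we have $\mu(A)\le\rho(\mu_0(A))$ for all $\mu\in\mathcal U$ and all measurable $A$.

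This theorem does not compare the rates of the two learning problems. It also requires the adversary to have the same options in every round. That excludes smoothness which decays over time, sequences known in advance [BKM97], and predictable sequences [RT24]. In such models VC classes can be learnable although no single base measure exists. We therefore ask:

> *When the permitted distributions change with the history of play, do thresholds still determine how fast all VC classes can be learned, and what takes the place of generalized smoothness?*

### 1.1 Our Contribution

We let the adversary walk publicly down an arbitrary tree, each node of which carries its own family of distributions. A fixed family is the case of a single path with the same family at every node.

We allow the base measure to be *renewed*: for a unit price, one may add a unit of mass anywhere and double the result. Let $K_T$ be the least total price that keeps the adversary smooth for $T$ rounds. Let $\mathrm M_T(\mathcal F)$ be the minimax number of mistakes for a class $\mathcal F$, and $\mathrm M_T^{\rm thr}$ its supremum over threshold classes. Our main result (Theorem 4) states that for every constraint, every $T$ and every $\mathcal F$ of VC dimension at most $d$,

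$$
\frac{K_T}{44}\le \mathrm M_T^{\rm thr}\le 20K_T,\qquad\quad \mathrm M_T(\mathcal F)\le 20\,d\,K_T\le 880\,d\;\mathrm M_T^{\rm thr}.
$$

Every mistake bound for thresholds thus transfers to all VC classes with no logarithmic loss. The factor $d$ cannot be improved.

Theorem 6 gives the corresponding characterizations of uniform and of asymptotic learnability, and contains [BSR26, Theorem 3] as a special case. Theorem 9 bounds the agnostic regret from both sides. Proposition 10 shows why the moves in the tree must belong to the adversary rather than to chance.

The main difficulty is the lower bound. With a fixed family, one can first find many disjoint regions of large mass and then visit them in any order, as [BSR26] do. In a tree, a region may be reachable from only one node. Moreover, the two continuations of a binary search have to avoid each other's regions at all depths. Lemma 2 resolves this with a separation argument at every step of the search.

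Several ingredients come from earlier work. We make sets disjoint by deleting later ones from earlier ones, as in [BSR26]. Counting shattered sets to bound mistakes appears in [AHHM21, HRSS24], and shattering probabilities appear in [Han12, GHMS23]. Weighted shattering potentials were recently used for prediction with abstentions in [BEG+26]. Our learner uses a potential of this kind, and exploits the fact that a renewal raises its logarithm by only $O(d)$. The agnostic bounds use the expert construction of [BPS09] and online chaining in the style of [GG15].

## 2 Preliminaries

The instance space $\mathcal X$ has a countably generated $\sigma$-algebra containing the singletons. Classes consist of measurable functions $\mathcal X\to\{0,1\}$. We assume that for each $y\in\{0,1\}^k$, the set of tuples in $\mathcal X^k$ on which the class realizes $y$ is measurable. The letter $d\ge1$ denotes an upper bound on the VC dimension.

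A *threshold class* is a class totally ordered by pointwise comparison. These are the generalized thresholds of [BSR26], with all initial segments admitted, as in their lower-bound proof. They have VC dimension at most one.

**Definition 1 (Constraint).** A constraint is a rooted tree $\mathcal S$ without leaves, in which each non-root node $s$ carries a non-empty family $\mathcal U_s$ of distributions on $\mathcal X$. We write $|s|$ for the depth of $s$ and $\bar\mu_s(A)=\sup_{\mu\in\mathcal U_s}\mu(A)$.

The learner knows the constraint. Play starts at the root $s_0$, and round $t$ goes as follows.

1. The adversary announces a child $s_t$ of $s_{t-1}$ and secretly picks $\mu_t\in\mathcal U_{s_t}$.
2. The learner sees $x_t\sim\mu_t$ and makes a possibly random prediction $\hat y_t$.
3. The adversary reveals a label $y_t$, chosen without seeing $\hat y_t$.

Adversaries may be adaptive and randomized. So that expectations are defined, each adversary is assumed to be measurable and to use only countably many nodes.

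Paths describe time-varying families. Trees of prefixes, with a point mass at each node, describe arbitrary restrictions on the sequence of instances. A constraint is *recurrent* if every node has a descendant whose subtree is a copy of the whole constraint. Fixed families are recurrent, and so are walks on strongly connected graphs whose vertices carry families.

Let $\mathrm{Reg}_T(\mathcal F)$ be the minimax value of

$$
\mathbb E\Big[\sum_{t\le T}\mathbb 1[\hat y_t\ne y_t]-\inf_{f\in\mathcal F}\sum_{t\le T}\mathbb 1[f(x_t)\ne y_t]\Big].
$$

Let $\mathrm M_T(\mathcal F)$ be the same value against *realizable* adversaries, whose labels almost surely agree with some $f\in\mathcal F$. The suprema over threshold classes are $\mathrm{Reg}_T^{\rm thr}$ and $\mathrm M_T^{\rm thr}$. Following [BSR26], $\mathcal F$ is *weakly learnable* if a single learner makes $o(T)$ expected mistakes against each realizable adversary, at a rate that may depend on the adversary.

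We now define the replacement for generalized smoothness. For a descendant $s'$ of $s$, the *segment* $(s,s']$ is the path from $s$ to $s'$ with $s$ removed. Given $n\ge1$ and a finite measure $w$, a segment $I$ is *$n$-smooth for $w$* if

$$
\sum_{r\in I}\bar\mu_r(A)\le n\qquad\text{whenever } w(A)\le1 .
$$

**Definition 2 (Schedule).** An $n$-schedule designates some nodes, including the root, as *renewals*. Each renewal $r$ has an integer price $c_r\ge1$ and a finite measure $w_r$, subject to two conditions.

1. We have $w_r\le2^{c_r}(w+\nu)$ for some probability measure $\nu$. Here $w$ is the measure of the last renewal strictly above $r$, and $w=0$ if $r$ is the root.
2. Every segment $(r,s]$ that contains no renewal is $n$-smooth for $w_r$.

Let $\mathrm{cost}(s)$ be the total price on the path from the root to $s$, both ends included. Set

$$
K_T(n)=\min_{n\text{-schedules}}\ \sup_{|s|=T}\mathrm{cost}(s),\qquad K_T=K_T(1).
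$$

Clearly $1\le K_T(n)\le T+1$, and $K_T(n)$ is non-increasing in $n$. Any finite measure can be bought at a finite price, whatever came before. For example, if each node displays the next $L$ instances, then repeatedly buying their counting measure gives $K_T=O((1+T/L)\log 2L)$.

**Definition 3 (Renewable smoothness).** A constraint is *renewably smooth* if $K_T=o(T)$. It is *pathwise renewably smooth* if for every $\epsilon>0$, some $1$-schedule has $\limsup_T\mathrm{cost}(s_T)/T\le\epsilon$ on every infinite path.

For a fixed family, $K_T$ measures the best tolerance function that any base measure can offer. The proof is in Appendix A.

**Proposition 1.** For a fixed family $\mathcal U$, let $\rho_{\mu_0}(\delta)=\sup\{\mu(A):\mu\in\mathcal U,\ \mu_0(A)\le\delta\}$. Then

$$
K_T\le\inf_{\mu_0,\ \delta\in(0,1]}\Big\{\log_2\frac2\delta+T\rho_{\mu_0}(\delta)\Big\}\le5K_T ,
$$

where $\mu_0$ ranges over probability measures. In particular, $\mathcal U$ is renewably smooth if and only if it is generalized smooth.

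## 3 Learnability and Renewable Smoothness

Our lower bounds come from binary searches embedded in the constraint. We speak of *nodes* of $\mathcal S$ and of *vertices* of the search tree.

**Definition 4 (Plan).** An $n$-plan $P$ from a node $s$ is a finite tree of binary strings $u$, each with zero or two children. Every vertex has a node $s_u$, with $s_\emptyset=s$. For every internal vertex $u$, the node $s_{u0}=s_{u1}$ is a strict descendant of $s_u$, and the plan specifies:

- a distribution in $\mathcal U_r$ for each $r\in I_u:=(s_u,s_{u0}]$, with the sum of these distributions denoted $\sigma_u$;
- a probability measure $m_u\le\sigma_u/n$;
- a measurable set $A_u$.

The sets $A_u$ must be pairwise disjoint and satisfy

$$
\sigma_u(A_v)\le4n\cdot64^{|u|-|v|}\qquad\text{whenever $v$ is a strict descendant of $u$.}\tag{1}
$$

With sums over internal vertices, the *length* and *defect* of $P$ are

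$$
|P|=\sum_u2^{-|u|},\qquad \delta(P)=\sum_u2^{-|u|}\big(1-m_u(A_u)\big).
$$

The plan is *light for $w$* if $w(A_u)\le64^{-|u|}$ for all internal $u$.

The length is the expected depth of a leaf chosen by fair coins. Shrinking the sets $A_u$ preserves both (1) and lightness.

The central lemma says that there is always either a good plan or a cheap schedule. A goal set $G$ specifies when the search may stop.

**Lemma 2.** Fix $n\ge1$, a set $G\subseteq\mathcal S\times\mathbb N_0$, a node $s$ and a finite measure $w$. At least one of the following holds.

(i) Some $n$-plan $P$ from $s$ is light for $w$, has $\delta(P)\le|P|/5$, and has $(s_z,|z|)\in G$ at every leaf $z$.

(ii) The subtree at $s$ has an $n$-schedule with $w_s=w$ in which all other renewals have price $6$, and $(r,k)\notin G$ whenever $r$ is the $k$-th renewal on a path. Here $s$ counts as the $0$-th renewal.

The idea is that an adversary who can avoid any given measure can randomize its plan so that each point is rarely used. Two independent draws are then almost disjoint, and they serve as the two branches of a longer plan.

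We use the following theorem [YH52, Theorems 1.19 and 1.23]. Every finitely additive probability on a $\sigma$-algebra is a sum $\nu_c+\nu_p$ of non-negative parts, where $\nu_c$ is countably additive. Moreover, for every finite measure $m$ and every $\eta>0$, some set $N$ has $m(N)\le\eta$ and $\nu_p(\mathcal X\setminus N)=0$.

**Proof.** Call a segment *critical* for $w$ if it is not $n$-smooth for $w$ but becomes so when its last node is removed. Let $W$ be the smallest set of triples $(s,w,k)$ closed under two rules.

- If $(s,k)\in G$, then $(s,w,k)\in W$.
- If $(s,s']$ is critical for $w$, and $(s',64(w+\nu),k+1)\in W$ for every probability measure $\nu$, then $(s,w,k)\in W$.

Suppose that $(s,w,0)\notin W$. Make the end $s'$ of each critical segment from $s$ a renewal with measure $64(w+\nu)$, choosing $\nu$ so that $(s',64(w+\nu),1)\notin W$. Continue in the same way from each $s'$. Every non-smooth segment has a critical initial segment, so this defines an $n$-schedule, and (ii) holds.

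It remains to show that every $(s,w,k)\in W$ admits a plan $P$ from $s$ that is light for $w$, with $\delta(P)\le|P|/5$ and $(s_z,k+|z|)\in G$ at all leaves. By minimality of $W$, it suffices to check that the triples admitting such a plan are closed under both rules. For the first rule, take the plan with one vertex. For the second, let $(s,s']$ be critical for $w$, and assume that $(s',64(w+\nu),k+1)$ admits such a plan for every $\nu$.

*Step 1: the first segment.* Choose a set $A$ with $w(A)\le1$, and permitted distributions along $(s,s']$ whose sum $\sigma$ has $\sigma(A)>n$. Let $m=\sigma(\,\cdot\cap A)/\sigma(A)$, so that $m\le\sigma/n$. By criticality,

$$
\sigma(A')\le n+1\le2n\qquad\text{whenever } w(A')\le1.\tag{2}
$$

Let $H$ be the finite set of points of $w$-mass greater than $1$. Let $E$ be the set of points outside $H$ where the density of $\sigma$ exceeds $4n$ times that of $w$, both taken with respect to $\sigma+w$.

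We claim that $w(E)\le1$. Otherwise $E$ has a subset $E'$ with $w(E')\in[1/2,1]$. Indeed, either one point of $E$ has mass in this range, or $E$ splits into finitely many sets of mass below $1/2$, which we add one at a time. Then $\sigma(E')>2n$, contradicting (2).

Hence $\sigma(E)\le2n$, and there is a probability measure $\nu_0\ge\sigma(\,\cdot\cap E)/2n$. Put $w'=w+\nu_0/2$. A set of $w$-measure at most $1$ avoids $H$, so

$$
\sigma(A')\le4n\,w(A')+2n\,\nu_0(A')=4n\,w'(A')\qquad\text{whenever } w(A')\le1.\tag{3}
$$

*Step 2: spreading the continuations.* Let $\eta=10^{-3}$. Let $\mathcal P$ be the set of plans $P$ from $s'$ that are light for $64w'$, have $\delta(P)\le|P|/5+\eta$, and have $(s_z,k+1+|z|)\in G$ at all leaves. For $P\in\mathcal P$, define the bounded function

$$
g_P=\sum_u2^{|u|}\mathbb 1_{A_u}.
$$

We claim that for every finitely additive probability $\nu=\nu_c+\nu_p$, some $P\in\mathcal P$ has $\int g_P\,d\nu\le1/30$. Take a probability measure $\nu'\ge\nu_c$ and apply the assumption to $(\nu_0+\nu')/2$. The resulting plan $P$ is light for $64w'+32\nu'$, so

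$$
\int g_P\,d\nu_c\le\frac1{32}\sum_{i\ge0}4^i\,64^{-i}=\frac1{30}.
$$

Choose $N$ with $\nu_p(\mathcal X\setminus N)=0$ and $\sum_u2^{-|u|}m_u(N)\le\eta$. Deleting $N$ from every $A_u$ makes the integral against $\nu_p$ vanish and raises the defect by at most $\eta$. This proves the claim.

Put $\gamma=1/30+\eta$. We deduce that some finitely supported distribution $\pi$ on $\mathcal P$ satisfies

$$
\mathbb E_{P\sim\pi}\,g_P(x)\le\gamma\qquad\text{for all }x\in\mathcal X.\tag{4}
$$

If not, then in the Banach space of bounded measurable functions, the convex hull of the $g_P$ misses the open convex set $O=\{g:\sup g<\gamma\}$. By Hahn–Banach, some non-zero continuous functional $\Lambda$ has $\Lambda(g)\le\Lambda(g_P)$ for all $g\in O$ and $P\in\mathcal P$. Since $O$ is closed downward, $\Lambda$ is positive. After normalization it is a finitely additive probability with $\Lambda(g_P)\ge\gamma$ for all $P$, contradicting the claim.

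*Step 3: joining two continuations.* Draw $P,Q\sim\pi$ independently. From each $A_u^P$ delete all the original sets $A_v^Q$ with $|v|\ge|u|$, and do the same with $P$ and $Q$ exchanged. All the sets are now disjoint.

The indicator of what is deleted from $A_u^P$ is at most $2^{-|u|}g_Q$. By (4), the defect of $P$ therefore grows in expectation by at most $\gamma\sum_{i\ge0}2^i4^{-i}=2\gamma$. The same holds for $Q$. Fix an outcome in which the average of the two increases is at most $2\gamma$.

Attach these two plans below a new root. Give the root the segment $(s,s']$, the measures $\sigma$ and $m$, and the set obtained from $A$ by deleting all sets of $P$ and $Q$. For a vertex $v$ of $P$ or $Q$, lightness and (3) give

$$
\sigma(A_v)\le4n\cdot64^{-|v|-1}.
$$

This is (1) for the new root. It also shows that the root's set loses $m$-measure at most $2\sum_{i\ge0}2^i\cdot4\cdot64^{-i-1}=4/31$.

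The new plan is light for $w$, has the required leaves, and has length $1+(|P|+|Q|)/2$. Its defect is at most

$$
\frac{|P|+|Q|}{10}+\frac4{31}+\frac1{15}+3\eta<\frac15\Big(1+\frac{|P|+|Q|}2\Big).\qquad\blacksquare
$$

We next turn plans into mistakes. Condition (1) ensures that early samples rarely reveal the answer to a later step of the search.

**Lemma 3.** Let $P$ be a $1$-plan from the root with $\delta(P)\le0.21|P|$. There is a threshold class $\{f_z\}$, indexed by the leaves, with the following property. For every learner there is a leaf $z$ and an oblivious adversary with target $f_z$ that forces at least $|z|/7$ expected mistakes in the first $|s_z|$ rounds.

**Proof.** Order the vertices so that the subtree at $u0$ lies to the left of $u$ and the subtree at $u1$ lies to its right. Let $f_z$ be the indicator of the union of the $A_u$ with $u$ to the left of $z$. These functions form a threshold class, and $f_z=z_{|u|+1}$ on $A_u$ for each strict ancestor $u$ of $z$. Adversary $z$ follows the segments leading to $z$, samples independently from the specified distributions, and labels by $f_z$.

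Let $C_u$ be the union of the sets in the subtree at $u$. Let $E_u$ be the event that the first sample to land in $C_u$ arrives during $I_u$ and lies in $A_u$. Let $p_u(y)$ be the probability that $E_u$ occurs and the prediction on that sample differs from $y$. All $f_z$ with $z$ below $u$ agree outside $C_u$, so $p_u(y)$ is the same for all such $z$. By (1),

$$
\begin{aligned}
p_u(0)+p_u(1)&\ge1-e^{-\sigma_u(A_u)}-\sigma_u(C_u\setminus A_u)-\sum_{v\text{ strictly above }u}\sigma_v(C_u)\\
&\ge(1-e^{-1})\,m_u(A_u)-\frac4{31}-\frac4{63}\cdot\frac{32}{31}\\
&\ge0.632\,m_u(A_u)-0.195 .
\end{aligned}\tag{5}
$$

The segments along a branch are disjoint. Adversary $z$ therefore forces at least $\sum_up_u(z_{|u|+1})$ expected mistakes, where $u$ runs over the strict ancestors of $z$. When $z$ is chosen by fair coins, the mean of this sum is at least

$$
\tfrac12(0.632\cdot0.79-0.195)\,|P|\ge|P|/7=\mathbb E|z|/7 .
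$$

So the sum is at least $|z|/7$ for some leaf. $\blacksquare$

Together with the learner of Section 4, these lemmas give the main theorem.

**Theorem 4.** For every constraint, every $T\ge1$ and every class $\mathcal F$ of VC dimension at most $d$,

$$
\mathrm M_T^{\rm thr}\ge K_T/44\qquad\text{and}\qquad \mathrm M_T(\mathcal F)\le20\,d\,K_T .
$$

The lower bound holds for oblivious adversaries with a fixed target.

**Proof.** The upper bound is Theorem 8. For the lower bound, let $k=\lceil(K_T-1)/6\rceil$. Apply Lemma 2 at the root with $n=1$, $w=0$ and $G=\{(s,k):|s|\le T\}$. Alternative (ii) is impossible if $k=0$. If $k\ge1$, it would give a schedule of cost at most $1+6(k-1)<K_T$ at depth $T$. So (i) holds, and Lemma 3 gives $\mathrm M_T^{\rm thr}\ge(K_T-1)/42$.

The class of the two constant functions gives $\mathrm M_T^{\rm thr}\ge1/2$. Hence $K_T\le42\,\mathrm M_T^{\rm thr}+1\le44\,\mathrm M_T^{\rm thr}$. $\blacksquare$

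The factor $d$ is necessary already when the constraint is one known sequence of distinct points. The counting measure on the first $T$ points gives $K_T\le\log_22T$. Split these points into $d$ nearly equal blocks, and order each block so that it arrives in the breadth-first order of a balanced binary search tree. The product of the $d$ resulting threshold classes has VC dimension $d$, and a random target forces $\frac d2\lfloor\log_2(T/d)\rfloor$ expected mistakes. For $T\ge2d^2$ this is $\Omega(d\,\mathrm M_T^{\rm thr})$.

In Theorem 4 the hard class depends on $T$. To characterize learnability we need one class for all horizons. Appendix B builds it by gluing plans together.

**Lemma 5.** If a constraint is not renewably smooth, some threshold class has $\mathrm M_T(\mathcal F)\ne o(T)$. If it is not pathwise renewably smooth, some threshold class is not weakly learnable.

**Theorem 6.** For every constraint, the following are equivalent:

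- (1) $\mathrm M_T(\mathcal F)=o(T)$ for every threshold class.
- (2) $\mathrm{Reg}_T(\mathcal F)=o(T)$ for every VC class, uniformly over classes of a given VC dimension.
- (3) The constraint is renewably smooth.

The following are also equivalent:

- (1′) Every threshold class is weakly learnable.
- (2′) Every VC class is weakly learnable.
- (3′) The constraint is pathwise renewably smooth.

The first group implies the second. For recurrent constraints all six conditions are equivalent.

**Proof.** **(1) ⇒ (3)** and **(1′) ⇒ (3′)** are Lemma 5. **(3) ⇒ (2)** is Theorem 9(a) below. **(2) ⇒ (1)** and **(2′) ⇒ (1′)** hold by definition.

**(3′) ⇒ (2′).** Let $N_T^i$ count the mistakes of the learner of Theorem 8, run with a schedule for $\epsilon=1/i$. The reverse Fatou lemma gives $\limsup_T\mathbb EN^i_T/T\le20d/i$. Weighted majority [LW94] with initial weights $2^{-i}$ makes at most $3(N_T^i+i)$ mistakes for every $i$. Its expected number of mistakes is therefore $o(T)$.

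**(3) ⇒ (2′).** In rounds $2^{j-1}<t\le2^j$, follow the learner of Theorem 8 for horizon $2^j$, simulated from round $1$. The expected number of mistakes by time $T$ is at most $20d\sum_{j\le\lceil\log_2T\rceil}K_{2^j}=o(T)$.

**(3′) ⇒ (3) under recurrence.** Suppose that $K_T\ge\epsilon T$ for infinitely many $T$. Fix any $1$-schedule and a node $r$ whose subtree is a copy of the constraint. Buying the measure in force at $r$, at some finite price $c$, turns the part below $r$ into a schedule for this copy. Hence, for a suitable large $T$, some node $T$ levels below $r$ has cost at least $\epsilon T-c\ge\frac\epsilon2(|r|+T)$. Repeating this below that node produces a path with $\limsup_T\mathrm{cost}(s_T)/T\ge\epsilon/2$. $\blacksquare$

For a fixed family, (1′) ⇔ (2) ⇔ (3) and Proposition 1 recover [BSR26, Theorem 3].

Without recurrence the two groups differ. Let the adversary announce an integer $L$, play freely on $[0,1]$ for $L$ rounds, and then repeat one point forever. Every class is then weakly learnable, but thresholds have a linear minimax number of mistakes.

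## 4 An Algorithm for Changing Base Measures

The learner keeps a single potential across all renewals. Fix a class $\mathcal F$ of VC dimension at most $d$, an $n$-schedule, and a parameter $\theta\ge1$. Put $\lambda=2d\theta$.

For $V\subseteq\mathcal F$, let $V_{x,y}=\{f\in V:f(x)=y\}$, and let $\mathrm{Sh}_k(V)\subseteq\mathcal X^k$ be the set of tuples on which $V$ realizes all $2^k$ patterns. Define

$$
Z(V,w)=\sum_{k=0}^d\frac{\lambda^k}{k!}\,w^{\otimes k}\big(\mathrm{Sh}_k(V)\big),
$$

where the term $k=0$ is $\mathbb 1[V\ne\emptyset]$.

**The learner.** Start with $V=\mathcal F$. If $s_t$ is a renewal, predict $0$, leave $V$ unchanged and set $B_t=\emptyset$. Otherwise let $w$ be the measure of the last renewal, predict a label $y$ maximizing $Z(V_{x_t,y},w)$, and set

$$
B_t=\Big\{x:\min_yZ(V_{x,y},w)>\tfrac34Z(V,w)\Big\}.
$$

If this prediction is wrong and $x_t\notin B_t$, *update* $V$ to $V_{x_t,y_t}$.

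**Lemma 7.** On any run in which $V$ stays non-empty, the first $T$ rounds contain at most $9d\ln(e\theta)\,\mathrm{cost}(s_T)$ updates. Moreover,

$$
\sum_{t\le T}\mu_t(B_t)\le\begin{cases}10\,d\,n\,\mathrm{cost}(s_T)&\text{if }\theta=1,\\ n\,\mathrm{cost}(s_T)&\text{if }\theta=T.\end{cases}
$$

**Proof.** Permutations and subtuples of shattered tuples are shattered. So for any probability measure $\nu$,

$$
(w+\nu)^{\otimes k}(\mathrm{Sh}_k(V))\le\sum_{j\le k}\binom kjw^{\otimes(k-j)}(\mathrm{Sh}_{k-j}(V)).
$$

It follows that $Z(V,w+\nu)\le Z(V,w)\sum_{j\le d}\lambda^j/j!\le(2e\theta)^dZ(V,w)$. The potential is monotone in the measure, and scaling the measure by $2^c$ multiplies it by at most $2^{cd}$. A renewal of price $c$ therefore multiplies $Z$ by at most $(4e\theta)^{cd}$.

An update multiplies $Z$ by at most $3/4$. Since $Z(\mathcal F,0)=1$ and $Z\ge1$ throughout, the number of updates is at most $d\,\mathrm{cost}(s_T)\ln(4e\theta)/\ln(4/3)$. This proves the first claim.

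Next we show that $w(B_t)\le1/\theta$. Let

$$
Z_x=\sum_{k<d}\frac{\lambda^k}{k!}\,w^{\otimes k}\{S:(S,x)\in\mathrm{Sh}_{k+1}(V)\}.
$$

A tuple $S$ is shattered by both $V_{x,0}$ and $V_{x,1}$ exactly when $(S,x)$ is shattered by $V$. Hence

$$
Z(V_{x,0},w)+Z(V_{x,1},w)\le Z(V,w)+Z_x,
$$

and so $Z_x>Z(V,w)/2$ on $B_t$. By Fubini, $\lambda\int Z_x\,dw(x)\le d\,Z(V,w)$. Markov's inequality now gives $w(B_t)\le2d/\lambda=1/\theta$.

If $\theta=1$, renewals and updates cut the non-renewal rounds into at most $10d\,\mathrm{cost}(s_T)$ intervals on which $B_t$ is constant. By $n$-smoothness, each interval contributes at most $n$ to the sum.

If $\theta=T$, the union of the $B_t$ over a maximal renewal-free interval of $[T]$ has $w$-measure at most $1$. The whole interval then contributes at most $n$, and there are at most $\mathrm{cost}(s_T)$ such intervals. $\blacksquare$

**Theorem 8.** With any $1$-schedule and $\theta=1$, the expected number of mistakes against any realizable adversary is at most $2\,\mathbb E\min\{T,\,10d\,\mathrm{cost}(s_T)\}$. In particular, $\mathrm M_T(\mathcal F)\le20dK_T$.

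**Proof.** Each mistake occurs in a renewal round, in an update round, or when $x_t\in B_t$. By Lemma 7 there are at most $\min\{T,10d\,\mathrm{cost}(s_T)\}$ rounds of the first two kinds. The expected number of rounds of the third kind is $\mathbb E\sum_t\mu_t(B_t)$, and Lemma 7 bounds this sum by the same minimum. $\blacksquare$

Neither proof uses that the functions are defined everywhere. Theorem 8 therefore also holds for the partial concept classes of [AHHM21].

## 5 Agnostic Regret Bounds

With noisy labels, the adversary can spend about $n$ samples on each step of the search and gain regret of order $\sqrt n$ from that step. This suggests the parameter

$$
\Gamma_T=\max_{n\in\{1,\dots,T\}}\sqrt n\,K_T(n).
$$

**Theorem 9.** There is an absolute constant $C$ such that for every constraint, every $T\ge1$ and every $\mathcal F$ of VC dimension at most $d$:

(a) $\mathrm{Reg}_T(\mathcal F)\le C\sqrt{dK_TT\,\ln\big(e+T/(dK_T)\big)}$;

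(b) $\mathrm{Reg}_T(\mathcal F)\le C\big(\sqrt d\,\Gamma_T\ln^2(eT)+dK_T\ln^3(eT)\big)$;

(c) $\mathrm{Reg}_T^{\rm thr}\ge\Gamma_T/34$.

The proof is in Appendix C. Part (a) is sublinear whenever $K_T$ is. Since $K_T\le\Gamma_T$, parts (b) and (c) show that for fixed $d$, the worst regret over classes of VC dimension at most $d$ is $\Gamma_T$ up to logarithmic factors. In terms of thresholds alone,

$$
\mathrm{Reg}_T(\mathcal F)=\tilde O\big(\sqrt d\,\mathrm{Reg}_T^{\rm thr}+d\,\mathrm M_T^{\rm thr}\big).
$$

## 6 Constraints That Depend on the Samples

Our adversary may react to the samples, but no sample can force its next move in the tree. The model of [RST11] also lets the permitted family be a function of past samples. Theorems 4 and 6 fail in that generality.

**Proposition 10.** There are a countable space $\mathcal X$ and families $\mathcal U_t(x_1,\dots,x_{t-1})$ under which every threshold class has $\mathrm M_T=O(\log^2T)$, while some class of VC dimension at most $4$ has $\mathrm M_T\ge T/8-1/2$.

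In the construction, a sample selects a random cubic curve in a finite plane, and the adversary may then run a binary search along it. The intervals of any order fixed in advance look random on this curve, so thresholds are easy. A class of VC dimension $4$, however, can contain the initial segments of all the curves at once. The details are in Appendix D.

## 7 Discussion

The equivalence of [BSR26] between thresholds, VC classes and smoothness holds at the level of rates, and it holds for every constraint whose state the adversary controls in public. Unlike in the case of a fixed family, the learner must know the constraint, because every individual sequence is renewably smooth.

Three questions remain open. We do not know whether the logarithmic factors in Theorem 9(b) can be removed when comparing with $\mathrm{Reg}_T^{\rm thr}$. The factor $d$ in Theorem 4 is optimal in the worst case, but we have not determined the dependence on $d$ for each constraint. Finally, our results do not cover constraints whose state is hidden from the learner.

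## References

- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
- [BDGR22] A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT 2022.
- [BEG+26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
- [BK25] M. Blanchard, S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293.
- [BKM97] S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning* 29, 1997.
- [BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- [BSR26] M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
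- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
- [GG15] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT 2015.
- [GHMS23] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.
- [Han12] S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR* 13, 2012.
- [HRS24] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *J. ACM* 71, 2024.
- [HRSS24] S. Hanneke, V. Raman, A. Shaeiri, U. Subedi. Multiclass transductive online learning. arXiv:2411.01634.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.
- [LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.
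- [RST11] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070.
- [RT24] V. Raman, A. Tewari. Online classification with predictions. arXiv:2405.14066.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
- [YH52] K. Yosida, E. Hewitt. Finitely additive measures. *Trans. Amer. Math. Soc.* 72, 1952.

## Appendix A. Proofs from Section 2

**Proof of Proposition 1.** Fix $\mu_0$ and $\delta$, and write $\rho=\rho_{\mu_0}(\delta)$. Buy $w=\mu_0/\delta$ at the root, at a price of at most $\log_2(2/\delta)$. Segments of length at most $1/\rho$ are $1$-smooth for $w$. Renew the same measure at price $1$ every $\lfloor1/\rho\rfloor+1$ rounds, or never if $\rho=0$. This adds at most $T\rho$ to the cost and proves the first inequality.

For the second inequality, let $K=K_T$. If $K>T/2$, take $\delta=1$. Otherwise an optimal schedule has a renewal-free segment of length at least $T/2K$. A renewal of price $c$ multiplies $w(\mathcal X)+2$ by at most $2^c$. The measure in force on this segment therefore satisfies $w\le2^{K+1}\mu_0$ for some probability measure $\mu_0$. With $\delta=2^{-K-1}$, smoothness gives $\rho_{\mu_0}(\delta)\le2K/T$. The infimum is thus at most $3K+2\le5K$.

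If $\mathcal U$ is generalized smooth, the infimum is $o(T)$. Conversely, if it is $o(T)$, choose $\mu_i,\delta_i$ with $\rho_{\mu_i}(\delta_i)\le1/i$ for $i\ge1$. Then $\mu_0=\sum_i2^{-i}\mu_i$ has $\rho_{\mu_0}(2^{-i}\delta_i)\le1/i$, so $\mathcal U$ is generalized smooth. $\blacksquare$

## Appendix B. Proofs from Section 3

**Proof of Lemma 5.** Both parts build $1$-plans $P_1,P_2,\dots$ in turn, with $|P_i|\ge1$ and $\delta(P_i)\le|P_i|/5$. Let $\sigma^{(i)}$ be the sum of all the measures $\sigma_u$ of $P_i$, and let $A^{(i)}$ be the union of its sets. We take $P_i$ light for

$$
w_i=2^{i+8}\sum_{j<i}\sigma^{(j)}.
$$

Lightness gives $w_i(A^{(i)})\le2$, and hence

$$
\sum_i\sum_{j<i}\sigma^{(j)}(A^{(i)})\le2^{-7}<0.01.\tag{6}
$$

Once all plans are built, delete from each plan the sets of all later plans. All sets are then pairwise disjoint, and (6) gives $\delta(P_i)\le0.21|P_i|$.

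*First part.* Suppose that $K_T\ge\epsilon T$ for infinitely many $T$. Let $c_i$ be a price at which $w_i$ can be bought at the root. Choose $T_i>T_{i-1}$ with $K_{T_i}\ge\epsilon T_i\ge2c_i$, and put

$$
k_i=\lceil(K_{T_i}-c_i)/6\rceil\ge\epsilon T_i/12 .
$$

Apply Lemma 2 at the root with $w_i$ and $G=\{(s,k_i):|s|\le T_i\}$. Alternative (ii) would give cost at most $c_i+6(k_i-1)<K_{T_i}$, so we obtain $P_i$.

For each leaf $z$ of $P_i$, take the function $f_z$ of Lemma 3 and set it to $1$ on the sets of all earlier plans. Over all $i$ and $z$, these functions form one threshold class $\mathcal F$. The change is the same for all leaves of $P_i$, so the proof of Lemma 3 is unaffected. It gives $\mathrm M_{T_i}(\mathcal F)\ge\epsilon T_i/84$ for all $i$.

*Second part.* Call a node *bad* if its subtree has no $1$-schedule with $\limsup_T\mathrm{cost}(s_T)/T\le\epsilon$ on all paths. By hypothesis we can fix $\epsilon>0$ for which the root is bad. Let

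$$
G=\{(s,k): s\text{ is bad and }k\ge\max(1,\epsilon|s|/6)\}.
$$

At a bad node, alternative (ii) of Lemma 2 fails for every $w$. To see this, suppose that such a schedule exists. Follow it until the first renewal that is not bad, and switch there to a schedule witnessing that this node is not bad. On a path that switches, the limit superior is at most $\epsilon$. On a path that never switches, the $k$-th renewal has depth greater than $6k/\epsilon$ for every $k\ge1$, so the cost at depth $T$ is at most $\epsilon T+O(1)$. This contradicts badness.

Every bad node therefore has, for every $w$, a plan as in (i), whose leaves sit at bad nodes. Place $P_1$ at the root, and attach further plans at all leaves in breadth-first order. This yields an infinite binary tree of segments and disjoint sets. Define $f_z$ for each infinite branch $z$ as in Lemma 3. These functions form a threshold class. They are constant on the cells of a countable partition, so the measurability assumption holds.

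Fix a learner and define $p_u(y)$ as in Lemma 3. In (5) there are now additional terms $\sigma_v(A_{v'})$, in which $v$ belongs to an earlier plan than $v'$. By (6) they total less than $0.01$. Since

$$
\tfrac12(0.632\cdot0.79-0.205)>\tfrac17,
$$

each plan has a leaf $z'$ such that every branch through $z'$ forces at least $|z'|/7\ge\epsilon|s_{z'}|/42$ expected mistakes by round $|s_{z'}|$. Here $|z'|$ is the depth within that plan. Choosing these leaves one after another gives a single oblivious adversary that forces $\epsilon T/42$ expected mistakes for infinitely many $T$. $\blacksquare$

## Appendix C. Proofs from Section 5

We use a standard maximal inequality. Let $H_1,\dots,H_N$ be sums of adapted indicators, and suppose that in each sum the conditional probabilities add up to at most $\Lambda$ almost surely. The exponential supermartingale gives $\mathbb Ee^{H_i}\le e^{(e-1)\Lambda}$. By Jensen's inequality,

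$$
\mathbb E\max_iH_i\le\ln N+2\Lambda.\tag{7}
$$

**Proof of Theorem 9.** *The experts.* Fix $n$, a value $\theta\in\{1,T\}$, and an $n$-schedule attaining $K=K_T(n)$. Let $m=9d\ln(e\theta)K$. For each $J\subseteq[T]$ with $|J|\le m$, define an expert that predicts like the learner of Section 4 but ignores the labels. It updates in a non-renewal round $t$, using the label opposite to its prediction, exactly when $t\in J$, $x_t\notin B_t$, and the update leaves $V$ non-empty. Lemma 7 applies to each expert.

For any realized sequence and any $f\in\mathcal F$, the learner fed with the labels $f(x_t)$ updates at most $m$ times. Its run therefore coincides with that of some expert. This expert disagrees with $f$ in at most $D=K+m+\max_JH_J$ rounds, where $H_J$ counts the rounds with $x_t\in B_t$ for expert $J$. If $N$ is the number of experts, Lemma 7 and (7) give

$$
\mathbb ED\le K+m+\ln N+2\Lambda,\qquad \Lambda=\begin{cases}10dnK&\text{if }\theta=1,\\ nK&\text{if }\theta=T.\end{cases}\tag{8}
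$$

*(a)* Take $n=\theta=1$, so that $m=9dK_T$. If $m\ge T$, the claim is trivial. Otherwise $\ln N\le a:=m\ln(eT/m)\le T$, and $\mathbb ED=O(a)$. Hedge over the experts has expected regret at most $\sqrt{Ta/2}+\mathbb ED=O(\sqrt{Ta})$.

*(b)* Let $\ell=\ln(eT)$ and $L=\lfloor\log_2T\rfloor$. For $0\le j\le L$, let $\mathcal E_j$ be the set of experts for $n=2^j$ and $\theta=T$, and let $D_j$ be the corresponding variable $D$. Let $\mathcal E_{L+1}$ contain only the expert that always predicts $0$, and set $D_{L+1}=T$. Put

$$
k_j=K_T(2^j),\qquad a_j=9d\ell^2k_j,\qquad b_j=a_j+2^jk_j .
$$

Then $\ln|\mathcal E_j|\le a_j$, and (8) gives $\mathbb ED_j\le3b_j$. Since $k_j$ is non-increasing and $T\le2^{L+1}$, we have $\mathbb E(D_j+D_{j+1})\le9b_j$ for all $j\le L$.

We use the Prod algorithm [CMS07]. For $N$ experts with losses $l_{i,t}\in[-1,1]$ and rate $\eta\le1/2$, its regret to expert $i$ is at most $\eta^{-1}\ln N+\eta\sum_tl_{i,t}^2$.

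For each $j\le L$, run Prod with rate $\eta_j=\frac12\sqrt{a_j/b_j}$ over the pairs $(e,e')\in\mathcal E_j\times\mathcal E_{j+1}$. Let $q_{t,j}$ be its weighted average of $e_t-e'_t$, and let $q_t=\sum_jq_{t,j}$. Predict $1$ with probability $q_t$ clipped to $[0,1]$. The conditional expected loss is at most $|q_t-y_t|$. Then charge each pair the loss $g_t(e_t-e'_t)$, where $g_t=\operatorname{sign}(q_t-y_t)$.

Given $f\in\mathcal F$, choose $e^j\in\mathcal E_j$ disagreeing with $f$ in at most $D_j$ rounds. By convexity and telescoping,

$$
|q_t-y_t|-|e^0_t-y_t|\le\sum_{j\le L}g_t\big(q_{t,j}-(e_t^j-e_t^{j+1})\big).
$$

Also $\sum_t(e^j_t-e_t^{j+1})^2\le D_j+D_{j+1}$. The expected regret is therefore at most

$$
\mathbb ED_0+\sum_{j\le L}\Big(\frac{2a_j}{\eta_j}+9\eta_jb_j\Big)\le3b_0+9\sum_{j\le L}\sqrt{a_jb_j}.
$$

Finally, $\sqrt{a_jb_j}\le9d\ell^2K_T+3\sqrt d\,\ell\,\Gamma_T$, there are $O(\ell)$ terms, and $b_0=O(d\ell^2K_T)$. This proves (b).

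*(c)* Let $S$ be a sum of independent symmetric $\{0,\pm1\}$-valued variables with $\mathbb ES^2=v$. Then $\mathbb ES^4\le v+3v^2$, so Hölder's inequality gives

$$
\mathbb E|S|\ge v/\sqrt{1+3v}.\tag{9}
$$

Fix $n\le T$ and let $k=\lceil(K_T(n)-1)/6\rceil$. As in the proof of Theorem 4, Lemma 2 gives an $n$-plan from the root with defect at most $k/5$, all of whose leaves have $|z|=k$ and $|s_z|\le T$.

The adversary uses independent fair labels throughout, so every learner has expected loss $T/2$. At vertex $u$ it plays the segment $I_u$. Call a round of $I_u$ *active* if $x_t\in A_u$, and let $S_u$ be the sum of $2y_t-1$ over these rounds. The adversary moves to $u1$ if $S_u>0$, to $u0$ if $S_u<0$, and to a random child if $S_u=0$. By symmetry each move is a fair coin. After reaching a leaf $z$, it follows any fixed continuation.

The function $f_z$ of Lemma 3 predicts the majority label on the active rounds of each visited vertex. The labels of the other rounds affect neither $z$ nor the instances, so $f_z$ has expected loss $1/2$ on each of them. Given that $u$ is reached, $S_u$ has variance $\sigma_u(A_u)\ge n\,m_u(A_u)$, and (9) gives $\mathbb E|S_u|\ge\frac12\sqrt n\,m_u(A_u)$. Hence

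$$
\mathrm{Reg}_T^{\rm thr}\ge\frac{\sqrt n}4\sum_u2^{-|u|}m_u(A_u)\ge\frac{\sqrt n\,k}5\ge\frac{\sqrt n\,(K_T(n)-1)}{30}.
$$

By (9), the two constant functions give $\mathrm{Reg}_T^{\rm thr}\ge\sqrt T/4\ge\sqrt n/4$. Together these yield $\sqrt n\,K_T(n)\le34\,\mathrm{Reg}_T^{\rm thr}$. $\blacksquare$

## Appendix D. Proofs from Section 6

**Proof of Proposition 10.** For each $n\in\{1,2,4,\dots\}$, take a sufficiently large power of two $q=q_n$, and split $\mathbb F_q$ into equal blocks $J_1,\dots,J_{2^n}$. Let $X_n=\mathbb F_q^2$ and $R_n=\{(\alpha,\beta,a,b)\in\mathbb F_q^4:\alpha\ne0\}$. The space $\mathcal X$ is the disjoint union of all the $X_n$ and $R_n$. For $r=(\alpha,\beta,a,b)$, define the injective map

$$
\gamma_r(j)=(\xi,\ \alpha\xi^3+\beta\xi^2+a\xi+b),\qquad \xi=\alpha j+\beta,\quad j\in\mathbb F_q .
$$

Stage $n$ consists of rounds $n,\dots,2n-1$. In its first round, the sample $r$ must be uniform on $R_n$. In its other rounds, the adversary may use the uniform distribution $\mu_{r,i}$ on $\gamma_r(J_i)$ for any $i$.

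*A hard class.* Let $\mathcal F$ consist of the indicators of the sets $\gamma_r(J_1\cup\dots\cup J_i)$, over all $n$, $r$ and $0\le i\le2^n$. Five shattered points would all lie on one curve. Any four of them determine the cubic, and hence $r$. So no function is $0$ on a point of smallest block index and $1$ on the other four. The VC dimension is therefore at most $4$.

An adversary can label everything $0$ until it sees $r$ in stage $n$, and then run a binary search for a uniformly random $i\in\{0,\dots,2^n-1\}$. This forces $(n-1)/2$ expected mistakes. The last stage completed by time $T$ has $n>T/4$, so $\mathrm M_T(\mathcal F)\ge T/8-1/2$.

*Thresholds are easy.* Restrict a threshold class to $X_n$. Group its members by the integer part of $n$ times their density in $X_n$. Each of the at most $n+1$ groups has a smallest and a largest member. These differ on a set $B$ of density less than $1/n$, which we call the gap of the group.

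For uniform $r$, each $\gamma_r(j)$ is uniform on $X_n$. For $j\ne j'$, the pair $(\gamma_r(j),\gamma_r(j'))$ is uniform over pairs of points with distinct first coordinates. Hence $\mu_{r,i}(B)$ has mean less than $1/n$ and variance at most $2^n/q+1/(q-1)$. By Chebyshev's inequality and a union bound, if $q$ is large enough in terms of $n$, then with probability at least $1-1/n$ we have $\mu_{r,i}(B)\le2/n$ for all $i$ and all gaps $B$.

Conditionally on any such $r$, (7) bounds the expected largest number of samples in a gap by $\ln(n+1)+4$. Weighted majority over the smallest members of the groups then makes $O(\log2n)$ expected mistakes in stage $n$. The remaining values of $r$ add at most $1$. Summing over the stages gives $O(\log^2T)$. $\blacksquare$
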